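# A Large Margin Does Not Guarantee an Assembly of Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabagia, Papadimitriou and Vempala proposed that a brain area of $n$ neurons, $k$ of which fire at a time, learns a linear threshold function by forming one assembly for the positive examples. Their analysis assumes independent coordinates. We determine how many neurons their mechanism uses when only a margin is assumed. We take $k\le n^{3/5}$, connection probability $p\le 1/2$ and plasticity $\beta\le1$, with $\theta=\beta^{-1}\sqrt{\ln n/(kp)}$ small and homeostasis applied only after training. If the normalized margin $\gamma$ exceeds a constant times $\sqrt\theta$, which is their condition up to a constant, then the worst-case number of neurons that ever fire is $\Theta(k/\gamma)$ in expectation for independent samples, and $\Theta(k/\gamma^2)$ for streams fixed in advance. When $\gamma\to0$ and $k/\gamma=o(\sqrt n)$, we construct a distribution with exactly their marginals on which the area enters a ring of about $1/\gamma$ disjoint firing sets and never leaves it. No number of samples then produces an assembly. Finally, for their own distributions with $O(k)$ active inputs, their margin condition is necessary up to a constant when at most $n^{1-\epsilon}/k$ samples are shown.

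## 1 Introduction

A theory of learning in the brain has to explain how many different experiences come to share one representation. In the Assembly Calculus (Papadimitriou et al., 2020), that representation is an *assembly*, a set of about $k$ neurons that fire together. Dabagia et al. (2022) gave a very simple mechanism for creating one: show examples of a class in succession, and let plasticity and inhibition act. They analyzed it for clusters and for linear threshold functions with a margin, in both cases with independent coordinates.

For the perceptron, a margin is all that matters, and the cost of learning is $O(1/\gamma^2)$ mistakes whatever the examples are. *Does a margin also suffice to create an assembly? If not, how many neurons does the area use?*

A margin does not suffice. We show that the number of neurons is controlled by the first *collision*, the first time a stimulus substantially overlaps an earlier one. While overlaps are small, the area keeps recruiting new neurons. After an early collision, it almost stops recruiting, whatever it sees next. A margin $\gamma$ forces a collision within $O(1/\gamma^2)$ examples, and within $O(1/\gamma)$ on average if they are independent. Above the margin required by Dabagia et al., this gives matching upper and lower bounds.

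With independent coordinates and enough margin, the first two examples already collide, which is why a single assembly appears. In our main example the colliding examples are far apart in time. The area then returns to the older firing pattern and replays the patterns that followed it, forever.

## 2 The model

There are $n$ sensory neurons and a brain area $B$ of $n$ further neurons. For each $i\in B$ and each neuron $j\ne i$, the synapse $j\to i$ is present independently with probability $p$. Let $A_{ji}$ be its indicator, with $A_{ii}=0$. Weights $w_{ji}$ start at 1.

A *stimulus* is a set of sensory neurons, identified with its indicator vector. A *stream* is a sequence of stimuli $X_1,X_2,\dots$ chosen independently of the network. Put $C_0=\emptyset$ and $Z_t=X_t\cup C_{t-1}$. In round $t$, neuron $i\in B$ receives the input
$$I_i(t)=\sum_{j\in Z_t}A_{ji}w_{ji}.$$
The *cap* $C_t$ consists of the $k$ neurons with the largest inputs. Ties are broken by a fresh random order in each round. Every synapse from $Z_t$ to $C_t$ is then *potentiated*: its weight is multiplied by $1+\beta$. The *support* $U=\bigcup_{t\ge1}C_t$ is the set of neurons that ever fire.

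Throughout, we assume that $n$ is large and that
$$k\le n^{3/5},\qquad 0<p\le\tfrac12,\qquad 0<\beta\le1,\qquad\text{and we set}\qquad \theta=\frac1\beta\sqrt{\frac{\ln n}{kp}}.$$
WHP means with probability tending to 1 as $n\to\infty$.

**Training and testing.** We follow the protocol of Dabagia et al. (2022) for linear thresholds. Training shows $T$ positive examples and records $C_T$ as the assembly. The area then rests, and homeostasis rescales each neuron's weights from the sensory area to sum to 1. The *response* to a test stimulus is the cap produced by showing it once.

Their positive distribution $\mathcal D_+$ has independent coordinates with means $k/n+\Delta v_j$, where $v\ge0$ is a unit vector. Their margin condition has the form
$$\Delta^2\beta\ \gtrsim\ \sqrt{k\ln n/p}. \tag{1}$$

**Margins.** A family of sets has *margin* $\gamma\in(0,1]$ if each member $x$ has at most $2k$ elements and $v\cdot x\ge\gamma\sqrt k$, for a common unit vector $v\ge0$. We use the same term for streams and distributions supported on such a family.

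With $\Delta=\gamma\sqrt k$, condition (1) reads $\gamma^2\gtrsim\theta$. Since $\theta\ge\sqrt{\ln n/k}$, it gives $\gamma\sqrt k\ge k^{1/4}$. Their negative examples have mean score $\|v\|_1k/n\le k^{1/6}$, so the two notions of margin agree to first order.

### Related work

Papadimitriou and Vempala (2019) bounded the support for one repeated stimulus. Dabagia et al. (2022) extended the analysis to two families of product distributions and asked which other concept classes can be learned. We know of no earlier support bound, upper or lower, in terms of the margin alone.

The closest predecessor of our Theorem 2 is the work of Dabagia et al. (2023) on sequences. They keep the caps of $T\le n/2k$ stimuli apart when the stimuli overlap in at most $h\le k/(2\ln n)^2$ neurons and $\beta\le\ln(n/2kT)/(2\max\{hp,6\ln n\}^2)$. Our theorem concerns shorter sequences and stronger plasticity, and reaches $\beta$ of order $\sqrt{kp\ln n}/(hp)$. Their sequences are rehearsed by a teacher, whereas our ring arises from independent samples.

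Self-organized chains of activity, including chains that close into loops, have been observed in other plastic networks (Hertz and Prügel-Bennett, 1996; Jun and Jin, 2007; Fiete et al., 2010). The law of our ring's length is the classical cycle law for random mappings (Harris, 1960).

Lemma 8 below is the norm comparison from the perceptron bound of Novikoff (1962). Exposing a neuron's outgoing edges when it first fires is also used by Reid and Vempala (2022). Our silencing and clamping arguments are versions of the standard leave-one-out method.

## 3 Results

The first theorem says that one collision limits the support for all time. Apart from their size, nothing is assumed about the other stimuli.

**Theorem 1 (Closure).** *Fix a stream with $|X_t|\le2k$ for all $t$. Suppose $|X_s\cap X_\tau|\ge\omega k$ for some $s<\tau$, where $\omega\ge60\theta$ and $\tau^3\theta^2\le10^{-7}$. Then with probability at least $1-1/n$, we have $|U|\le\tau k$, and more precisely*
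$$|U|\le(\tau-1)k+O\big(\theta^2/\omega^2+\tau^3\theta^2\big)\,k .$$

The second theorem says that without a collision the activity keeps moving. For stimuli of size about $k$, the two theorems locate the critical overlap at $\Theta(\theta k)$.

**Theorem 2 (Wandering).** *For each $\epsilon\in(0,1/4]$ there is $a>0$ with the following property. Let $\theta\le a$, $K\ge k$ and $kT\le n^{1-\epsilon}$. Fix stimuli $X_1,\dots,X_T$ with sizes in $[K/2,2K]$ and pairwise intersections at most $a\theta\sqrt{kK}$. Then with probability $1-O(1/n)$, in these $T$ rounds every neuron fires fewer than $\lceil4/\epsilon\rceil$ times, and any two caps share at most $\sqrt k$ neurons.*

We can now determine what a margin guarantees.

**Theorem 3 (Support under a Margin).** *There is an absolute constant $c>0$ such that the following holds whenever $\theta\le c\gamma^2$.*

*(a) Every stream with margin $\gamma$ has $|U|\le8k/\gamma^2$ WHP. Some such stream has $|U|=\Omega(k/\gamma^2)$ WHP.*

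*(b) Independent samples from any distribution with margin $\gamma$ give $\mathbb E|U|=O(k/\gamma)$. Some such distribution gives $\mathbb E|U|=\Omega(k/\gamma)$.*

A large support might be only a transient on the way to an assembly. Our main example shows that the failure can be permanent.

Let $k$ be even, and fix $M$ disjoint *blocks* of $k/2$ sensory neurons. A sample from $\mathcal D_M$ is the union of a uniformly random block and an independent, uniformly random set of $k$ sensory neurons. Let $v$ be the normalized indicator of the union of the blocks. Then $\mathcal D_M$ has margin $\gamma=1/\sqrt{2M}$. Its marginals are exactly $k/n+\Delta v_j$, with $\Delta=(1-k/n)\sqrt{k/(2M)}$.

**Theorem 4 (Ring).** *Let $\theta\le1/100$, $M\to\infty$ and $Mk^2=o(n)$. Train on independent samples from $\mathcal D_M$. Let $\tau$ be the first round whose block has occurred before, and let $\tau-\lambda$ be that earlier round.*

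*(a) WHP the caps $C_1,\dots,C_{\tau-1}$ are pairwise disjoint, and $C_t=C_{t-\lambda}$ for every $t\ge\tau$.*

*(b) The ratio $\lambda/\sqrt M$ converges in distribution to the law with density $x\mapsto\int_x^\infty e^{-y^2/2}\,dy$ on $(0,\infty)$.*

*(c) For any deterministic number of samples $T=T(n)\to\infty$, however large, the response to a fresh sample from $\mathcal D_M$ shares $o(k)$ neurons with $C_T$ WHP.*

**Remark.** Since $M$ may grow arbitrarily slowly, the margin can be almost the largest possible. Suppose also that $\theta M\to0$, so that (1) holds with room to spare. Consider the product distribution with the same marginals, conditioned on $|X|\le2k$. Its first two samples share $\Omega(k/M)$ neurons WHP, so Theorem 1 gives $|U|=k+o(k)$. The ring is therefore caused by the dependence between coordinates.

The last theorem returns to independent coordinates and shows that the margin cannot be reduced much.

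**Theorem 5 (Necessity of the Margin).** *For each $\epsilon\in(0,1/4]$ there is $c>0$ with the following property. Let $K=k+\Delta\|v\|_1$ be the expected size of a sample from $\mathcal D_+$. Suppose that*
$$\theta\le c,\qquad \Delta^2\beta\le c\sqrt{K\ln n/p},\qquad kT\le n^{1-\epsilon}.$$
*Train on $T$ independent samples from $\mathcal D_+$. Then WHP every neuron fires fewer than $\lceil4/\epsilon\rceil$ times. Moreover, let $A^*$ be any set of $k$ neurons chosen from the graph and the training run. WHP the response to a fresh sample from $\mathcal D_+$ contains $o(k)$ neurons of $A^*$.*

**Remark.** For $K=O(k)$ this matches (1) up to a constant. As printed, the theorem of Dabagia et al. also requires $\|v\|_1=\Omega(k)$. That forces $K\gg k$, although their variance calculation counts about $k$ active inputs. In that case Theorem 5 shows that the printed margin is insufficient for the sample sizes above. We therefore compare with their result in the regime $K=O(k)$, which is also the regime of $\mathcal D_M$.

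**Proof overview.** Full proofs are in the Appendix. The main difficulty is that the caps depend on the graph.

- For the upper bounds, we use that a neuron's incoming edges have no effect until it first fires. It can do so only while the cap's threshold is low, and plasticity allows only polynomially many such rounds. A union bound therefore covers an infinite stream. When a new neuron wins, almost all neurons recruited by a similar input must win too. A coloring argument turns this into a bound on the support.
- For wandering, we fix the firing times of a few neurons in advance. This makes the rest of the process independent of their incoming edges.
- For the ring, we show that the recurrent advantage of the next cap in the cycle always exceeds any sensory advantage.

## 4 Discussion

The order of the examples matters to this mechanism in a way that the margin does not capture. Our lower bounds apply to the protocol as proposed, and a teacher can avoid the ring. By Theorem 1, showing a first stimulus of size about $k$ twice confines the area to $k+O(\theta^2k)$ neurons.

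Our upper bounds count neurons and do not assert correct classification. Theorem 4(c) concerns the recorded cap and does not exclude other readouts, such as one that pools the whole ring. The results are asymptotic, and we have not optimized the constants.

Three questions remain open. Does the ring survive when $k$ is large enough for its caps to intersect? Does it survive homeostasis during training? Below the margin of Theorem 5, does much longer training end in an assembly or in a ring?

## Appendix: Proofs

### Preliminaries

Write $d_i(S)=\sum_{j\in S}A_{ji}$, and call $(A_{ji})_j$ the *row* of $i$. The rows are independent. Put
$$\sigma=\sqrt{kp\ln n}=\beta\theta kp,\qquad\text{so that}\qquad \ln n=\beta\theta\sigma .$$
All our theorems have $\theta\le1$, which gives $kp\ge\ln n$ and $\beta\ge n^{-1/2}$.

We use the following standard estimates. Let $\xi$ be a sum of independent $[0,1]$-valued variables, with variance $V$. Bernstein's inequality gives
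$$\Pr\big(|\xi-\mathbb E\xi|\ge\sqrt{2Vu}+u\big)\le2e^{-u}.\tag{2}$$
Chernoff's bound gives $\Pr(\xi\ge h)\le2^{-h}$ for $h\ge6\mathbb E\xi$. For $z\ge0$,
$$\mathbb E\,e^{-z(\xi-\mathbb E\xi)}\le e^{z^2\mathbb E\xi/2}.\tag{3}$$
Finally, Cramér's estimate (Feller, 1943) gives an absolute $c'>0$ such that, for $1\le x\le c'\sqrt V$,
$$\ln\Pr\big(\xi\ge\mathbb E\xi+x\sqrt V\big)=-x^2/2+O\big(x^3/\sqrt V+\ln(2x)\big).\tag{4}$$

Say that $i\in U$ is *born* in the first round $b(i)$ in which it fires. A round is *recruiting* if some neuron is born in it.

**Lemma 6.** *Fix a stream with $|X_t|\le2k$, and let $\theta\le1/20$. With probability at least $1-1/n$, the following hold for every set $S$ of at most $3k$ neurons and every $R\subseteq B$ with $1\le r=|R|\le k$.*

*(i) $\sum_{i\in R}d_i(S)\ge pr|S|-10\sigma\sqrt{kr}$.*

*(ii) If $R\subseteq U$, then $\sum_{i\in R}d_i(S\cap Z_{b(i)})\ge p\sum_{i\in R}|S\cap Z_{b(i)}|-10\sigma\sqrt{kr}$.*

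*(iii) Every $i\in U$ has $I_i(b(i))\le p|Z_{b(i)}|+10\sigma$.*

*Proof.* Condition on the tie-breaking orders. The sum in (i) is binomial, with mean between $pr|S|-pr$ and $3kpr$. By (3), it falls $9\sigma\sqrt{kr}$ below its mean with probability at most $n^{-13k}$. There are at most $n^{4k}$ sets $S$ and $n^{2k}$ sets $R$, and $pr\le\sigma\sqrt{kr}$. A union bound gives (i).

For $Q\subseteq B$ with $|Q|\le k$, define the *$Q$-silenced process* by choosing every cap from $B\setminus Q$. It does not depend on the rows of $Q$. Call a round of this process *low* if it is the first round, or if some winner has input in $(0,3k]$.

Each low round after the first potentiates a synapse of weight at most $3k$. This can happen to a given synapse at most $1+\log_{1+\beta}(3k)\le n$ times. So there are at most $1+2n^3\le n^4$ low rounds.

Suppose that (i) holds, that $i\in Q$ is born in round $t$, and that no member of $Q$ is born earlier. The true and silenced processes then have the same $Z_t$ and the same inputs in round $t$. We claim that $t$ is low, and may assume $t\ge2$.

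Since $|Z_t|\ge k$, (i) shows that fewer than $k$ neurons have zero input. So all winners of the silenced process have positive input. They cannot all have input above $3k$, because $i$ wins in the true process with input $d_i(Z_t)\le3k$. This proves the claim.

Now fix $S$, distinct neurons $i_1,\dots,i_r$, and indices $q_1,\dots,q_r\le n^4$. Let $Y_l$ be the set $Z_t$ at the $q_l$-th low round of the $\{i_l,\dots,i_r\}$-silenced process, or $\emptyset$ if there is no such round. Reveal all other rows first, and then those of $i_1,\dots,i_r$ in order.

The set $Y_l$ is known before the row of $i_l$ is revealed. So $d_{i_l}(S\cap Y_l)$ is conditionally binomial with mean $p|S\cap Y_l|\le3kp$. Iterating (3) gives
$$\Pr\Big(\sum_l\big(d_{i_l}(S\cap Y_l)-p|S\cap Y_l|\big)\le-9\sigma\sqrt{kr}\Big)\le n^{-13k}.$$
Take a union bound over the at most $n^{10k}$ choices. Given $R\subseteq U$, list it in order of birth. By the claim, some choice of indices has $Y_l=Z_{b(i_l)}$ for all $l$. This gives (ii).

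For (iii), take $r=1$ and apply (2) to $d_{i_1}(Y_1)$ with $u=7\ln n$. There are $n^5$ choices, and the deviation is at most $\sqrt{42}\,\sigma+7\ln n\le10\sigma$. ∎

**Lemma 7.** *Assume the conclusions of Lemma 6. Let $t$ be a recruiting round and $\omega>30\theta$. Each of the following sets has at most $(30\theta/\omega)^2k$ elements:*

*(a) $C_s\setminus C_t$, for any $s<t$ with $|Z_s\cap Z_t|\ge\omega k$;*

*(b) $\{i\in U\setminus C_t:\ b(i)<t,\ |Z_{b(i)}\cap Z_t|\ge\omega k\}$.*

*Proof.* By Lemma 6(iii), every neuron outside $C_t$ has input at most $p|Z_t|+10\sigma$. A neuron $i$ that fired in round $s<t$ has
$$I_i(t)\ge d_i(Z_t)+\beta\,d_i(Z_t\cap Z_s).$$
Average this over any $r$ members of the set in question, where $1\le r\le k$, taking $s=b(i)$ in case (b). Lemma 6(i) and (ii) give
$$\beta p\omega k\le10\sigma+10(1+\beta)\sigma\sqrt{k/r}\le30\sigma\sqrt{k/r}.$$
Hence $r\le(30\theta/\omega)^2k<k$. So the set has fewer than $k$ elements, and the bound applies to all of it. ∎

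**Lemma 8.** *If $x_1,\dots,x_N$ have margin $\gamma$ and pairwise intersections smaller than $\gamma^2k/2$, then $N\le4/\gamma^2$.*

*Proof.* We have $N^2\gamma^2k\le(v\cdot\sum_l x_l)^2\le\|\sum_l x_l\|^2\le2kN+N^2\gamma^2k/2$. ∎

### Proof of Theorem 1

Assume the conclusions of Lemma 6, and let $W=C_1\cup\dots\cup C_{\tau-1}$. All caps have the same size. So by Lemma 7(a), at most $(30\theta/\omega)^2k\le k/4$ neurons are born in round $\tau$.

Call a recruiting round $t>\tau$ *early* if at most $k/4$ neurons were born in rounds $\tau+1,\dots,t-1$. Put $\omega_1=1/(8\tau)>30\theta$ and $\eta=(30\theta/\omega_1)^2=(240\tau\theta)^2$.

If $t$ is early, then $|C_{t-1}\cap W|\ge k/2$. So some $u<\tau$ has
$$|Z_t\cap Z_{u+1}|\ge|C_{t-1}\cap C_u|\ge k/(2\tau).$$
Lemma 7(a) gives $|C_t\setminus C_{u+1}|\le\eta k$. Thus $C_t$ contains at most $\eta k$ neurons born after round $\tau$.

Form a graph on the neurons born in early rounds, joining $i$ and $i'$ when $|Z_{b(i)}\cap Z_{b(i')}|\ge\omega_1k$. Consider a vertex born in round $t$, together with its neighbors born no later. At most $\eta k$ of these lie in $C_t$. By Lemma 7(b), at most $\eta k$ lie outside $C_t$. Greedy coloring in order of birth therefore uses at most $2\eta k$ colors.

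The sets $C_{t-1}$, for early $t$, have margin $1/(2\sqrt\tau)$ with respect to the normalized indicator of $W$. Within a color class, the sets $C_{b(i)-1}$ have pairwise intersections below $k/(8\tau)$. By Lemma 8, each class has at most $16\tau$ members. So the number of neurons born in early rounds is at most
$$32\tau\eta k\le2\cdot10^6\,\tau^3\theta^2k<k/4 .$$
Consequently every recruiting round after $\tau$ is early, since there can be no first exception. Adding $|W|\le(\tau-1)k$ and the births in round $\tau$ completes the proof. ∎

### Proof of Theorem 2

Set $m=\lceil4/\epsilon\rceil$, $\delta=\epsilon/25$, $h=a\theta\sqrt{kK}$ and $\sigma_K=\sqrt{Kp\ln n}$. Then
$$\sqrt k\le h\le a^2K,\qquad \beta ph=a\sigma_K,\qquad \ln n\le a\sigma_K.\tag{5}$$
The size $z_t=|Z_t|\in[K/2,3K]$ is deterministic. Define
$$V_t=z_tp(1-p),\qquad x=\sqrt{2\ln(n^{1-\delta}/k)},\qquad H_t=pz_t+x\sqrt{V_t}.$$

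Let $\xi$ be binomial with success probability $p$ and between $z_t-m^2h-1$ and $z_t$ trials, and let $|y|\le\eta\sigma_K$. Then $x\sqrt{V_t}+y$ is $x(1+O(\eta+m^2a^2))$ standard deviations of $\xi$. The cubic error in (4) is $O(a\ln n)$. Choosing $\eta$ and then $a$ small in terms of $\epsilon$, we get
$$kn^{\delta/2-1}\le\Pr\big(\xi-\mathbb E\xi\ge x\sqrt{V_t}+y\big)\le kn^{2\delta-1}.\tag{6}$$

*The threshold stays high.* Fix $t$ and a possible value $C$ of $C_{t-1}$. The number of neurons with $d_i(X_t\cup C)\ge H_t$ is a sum of independent indicators. By (6), its mean is at least $kn^{\delta/2}$. It is below $k$ with probability at most $\exp(-kn^{\delta/2}/8)$.

There are at most $n^{k+1}$ pairs $(t,C)$. So with probability $1-O(1/n)$, every winner in every round $t\le T$ has input at least $H_t$. Call this event $G$.

*Clamping.* Fix $t\le T$, distinct neurons $i_1,\dots,i_r$ with $r\le50$, and nonempty sets $J_1,\dots,J_r\subseteq\{1,\dots,t\}$ of size at most $m$. Let $E$ be the event that both of the following hold:

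- the caps before round $t$ have pairwise intersections at most $\sqrt k$;
- through round $t$, each $i_l$ fires exactly in the rounds $J_l$.

We claim that
$$\Pr(G\cap E)\le\prod_l q^{|J_l|},\qquad\text{where } q=2kn^{2\delta-1}.\tag{7}$$

Define a *clamped process* in which each $i_l$ is forced to follow the schedule $J_l$. The other places in each cap go to the remaining neurons with the highest inputs. Its presynaptic sets $Z'_u$ do not depend on the rows of $i_1,\dots,i_r$. On $E$, it agrees with the true process through round $t$.

Condition on the other rows and the tie-breaking orders. We may assume that the clamped caps before round $t$ have pairwise intersections at most $\sqrt k$, since otherwise $E$ is impossible. The sets $Z'_1,\dots,Z'_t$ then have pairwise intersections at most $2h$.

Consider $i=i_l$ and $J=J_l$. Let $D$ be the set of neurons lying in at least two of the sets $Z'_u$ with $u\in J$. Then $|D|\le m^2h$. In a round $u\in J$, a synapse from $Z'_u$ to $i$ can have weight above 1 only if it starts in $D$. Its weight is at most $(1+\beta)^m\le1+2^m\beta$. So on $E$,
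$$I_i(u)\le d_i(Z'_u\setminus D)+(1+2^m\beta)\,d_i(Z'_u\cap D).$$

By (2) and (5), outside an event of probability $n^{-m}$, the last term is at most $p|Z'_u\cap D|+O_m(a\sigma_K)$ for all $u\in J$. For small $a$, this error is below $\eta\sigma_K$. To reach $H_u$, the variable $d_i(Z'_u\setminus D)$ must then exceed its mean by $x\sqrt{V_u}-\eta\sigma_K$.

These variables involve disjoint sets, so they are independent. By (6), the row of $i$ meets all its requirements with probability at most $(q/2)^{|J|}+n^{-m}\le q^{|J|}$. Independence of the rows gives (7).

*The first failure.* Consider the first round $t$ in which a conclusion of the theorem fails. Note that $Tq\le n^{-\epsilon/2}$. By (7) with $r=1$, the probability that $G$ holds and some neuron fires for the $m$-th time in that round is at most $n(Tq)^m\le1/n$.

For the other conclusion, fix $s<t$. The sum of $q^{|J|}$ over schedules containing $s$ and $t$ is at most $2q^2$. Count the 50-element subsets of $C_s\cap C_t$, on the event that $G$ holds and nothing fails before round $t$. By (7), the expected count is at most $(2nq^2)^{50}/50!$.

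If $|C_s\cap C_t|>\sqrt k$, the count is at least $(\sqrt k/2)^{50}/50!$. By Markov's inequality, this has probability at most
$$\big(4nq^2/\sqrt k\big)^{50}=\big(16k^{3/2}n^{4\delta-1}\big)^{50}=O(n^{-3}),$$
because $k\le n^{3/5}$ and $\delta\le1/100$. Summing over $s$ and $t$ finishes the proof. ∎

### Proof of Theorem 3

Take $c$ to be the smaller of $10^{-4}$ and the constant $a$ of Theorem 2 for $\epsilon=1/10$. Say that two sets *collide* if they share at least $\gamma^2k/2$ elements. Every member $x$ of a family with margin $\gamma$ collides with itself, since $|x|\ge(v\cdot x)^2$.

*Upper bound in (a).* Assume the conclusions of Lemma 6. Join $i,i'\in U$ when $Z_{b(i)}$ and $Z_{b(i')}$ collide. Consider a neuron born in round $t$, together with its neighbors born no later. At most $k$ of these lie in $C_t$. By Lemma 7(b), at most $k$ lie outside it. So the graph can be colored with $2k$ colors. Lemma 8, applied to the stimuli $X_{b(i)}$, bounds each color class by $4/\gamma^2$. Hence $|U|\le8k/\gamma^2$ with probability at least $1-1/n$.

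*Upper bound in (b).* Let $N=\lceil8/\gamma\rceil$. We first show that two batches of $N$ samples contain a collision with probability at least $1/4$. Call a stimulus *light* if a random sample collides with it with probability at most $1/N$.

Suppose the light stimuli have total probability at most $1/2$. Then the first sample collides with some member of the second batch with probability at least $(1-e^{-1})/2>1/4$.

Otherwise, let $L$ be the set of light $x$ for which a random sample is light and collides with $x$ with probability below $\gamma^2/16$. By Lemma 8, a maximal subfamily of $L$ with no two members colliding has size at most $4/\gamma^2$. Every member of $L$ collides with a member of this subfamily, so $\Pr(L)\le1/4$. Two independent samples are therefore both light and colliding with probability at least $\gamma^2/64$.

Let $\Xi$ count such pairs across the two batches, so that $\mathbb E\Xi\ge1$. By lightness, distinct pairs that share a sample contribute at most $2\mathbb E\Xi$ to the second moment. Hence $\mathbb E\Xi^2\le(\mathbb E\Xi)^2+3\mathbb E\Xi$, and $\Pr(\Xi>0)\ge(\mathbb E\Xi)^2/\mathbb E\Xi^2\ge1/4$.

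The time $\tau$ of the first collision thus satisfies $\Pr(\tau>2Nj)\le(3/4)^j$. In particular, $\mathbb E\tau=O(1/\gamma)$ and $\Pr(\tau>\gamma^{-4/3})=O(\gamma)$.

Now condition on the stream. If $\tau\le\gamma^{-4/3}$, then $\tau^3\theta^2\le c^2$, and Theorem 1 applies with $\omega=\gamma^2/2$. Otherwise we use (a). The exceptional event has probability at most $1/n$, and $|U|\le n$. So
$$\mathbb E|U|\le k\,\mathbb E\tau+\frac{8k}{\gamma^2}\Pr(\tau>\gamma^{-4/3})+1=O(k/\gamma).$$

*Lower bounds.* Let $M=\lfloor1/\gamma^2\rfloor$. Since $M\le1/\theta\le\sqrt k$, we have $kM\le n^{9/10}$. Take $M$ disjoint stimuli of size $k$. They have margin $\gamma$ with respect to the normalized indicator of their union.

For a stream that begins by showing each of them once, Theorem 2 gives $|U|\ge kM/40$ WHP. Under uniform sampling, the first $\lfloor\sqrt M\rfloor$ samples are distinct with probability at least $1/2$. On that event, Theorem 2 gives $|U|\ge k\lfloor\sqrt M\rfloor/40$ WHP. ∎

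### Proof of Theorem 4

For $1\le j<t\le M+1$,
$$\Pr(\tau=t,\ \lambda=j)=\frac1M\prod_{l=1}^{t-2}\Big(1-\frac lM\Big).\tag{8}$$
So $(\lambda,\tau)/\sqrt M$ has limiting density $e^{-y^2/2}$ on $0<x<y$. This proves (b).

Put $s=\tau-\lambda$. A *phase* is a residue class modulo $\lambda$ of the rounds $t\ge s$.

*The stream.* Choose an integer $t_0$ with $\sqrt M=o(t_0)$, $t_0^3=o(M^2)$ and $t_0^2k^2=o(n)$. Put $\ell_0=\lceil8\ln n/\beta\rceil$ and $t_1=(\ell_0+1)t_0$. Since $\ell_0=O(\sqrt{k\ln n})=o(\sqrt n)$, we have $kt_1=o(n)$. Let $X'_t=X_t\cap\bigcup_{u<t}X_u$. WHP the following three properties hold.

- **(S1)** We have $\tau\le t_0$. In the first $3t_0$ rounds, no block is drawn three times, and the random $k$-set of one round meets no stimulus of another round.
- **(S2)** We have $|X'_t|\le0.6k$ for all $t\le t_1$.
- **(S3)** For all $\ell\ge\ell_0$, no sensory neuron is active in more than $\ell/2$ of the first $\ell+1$ rounds of a phase.

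Indeed, (S1) fails with probability $o(1)+O(t_0^3/M^2+t_0^2k^2/n)$. Property (S2) fails with probability at most $t_12^k(2kt_1/n)^{k/10}=o(1)$.

For (S3), condition on the first $\tau$ rounds, which include at most two rounds of each phase. A given sensory neuron is active in each later round independently, with probability at most $2/M$. So when $\tau\le t_0$, the failure probability is at most $nt_0\sum_{\ell\ge\ell_0}2^{\ell+1}(2/M)^{\ell/2-2}=o(1)$.

*Before the collision.* We generate the recurrent edges as they are needed. Take independent vectors $\Gamma_{u,l}\in\{0,1\}^B$ with independent Bernoulli($p$) entries. If the $l$-th member of $C_u$ is born in round $u$, use $\Gamma_{u,l}$ for its outgoing edges, omitting the loop.

Put $\xi_{i,1}=0$ and $\xi_{i,u+1}=\sum_{l\le k}\Gamma_{u,l}(i)$. For $u<\tau$, let $\hat C_u$ be the cap of the inputs $d_i(X_u)+\xi_{i,u}$, using the tie-breaking order of round $u$.

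Under (S1), the stimuli before round $\tau$ are pairwise disjoint. So the $\hat C_u$ are independent uniform $k$-subsets of $B$. They are pairwise disjoint with probability at least $1-t_0^2k^2/n$.

When they are disjoint, induction gives $C_u=\hat C_u$ for all $u<\tau$. This is because all synapses out of $Z_u$ still have weight 1, and omitting loops only lowers the inputs of $\hat C_{u-1}$, whose members lose anyway.

Apply (2) with $u=3\ln n$, using the variables $\xi$ for the caps. WHP,
$$\big|d_i(S)-p|S|\big|\le5\sigma\le0.05\,\beta kp\tag{9}$$
for all $i\in B$ and all $S$ among $X_t$ and $X'_t$ (for $t\le t_1$) and $C_1,\dots,C_{\tau-1}$. So if $t\le t_1$ and $C_{t-1}$ is one of these caps, the unweighted inputs $d_i(Z_t)$ of any two neurons differ by at most $0.2\beta kp$.

*The ring closes.* In round $\tau$, the only active synapses that have been potentiated go from the repeated block to $C_s$. By (9), they add at least $0.45\beta kp$ to the input of each member of $C_s$. Hence $C_\tau=C_s$.

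*The ring persists.* Let $t>\tau$, and assume the claimed pattern holds before round $t$. Put $\ell=\lfloor(t-s-1)/\lambda\rfloor\ge1$ and $g=(1+\beta)^\ell$. The synapses from $C_{t-1}$ to $C_{t-\lambda}$ have weight $g$. All other synapses out of $C_{t-1}$ have weight 1. Each phase has had at most $\ell+1$ rounds, and each cap before round $s$ has fired once.

We claim that every synapse out of $X_t$ has weight at most $g$. Otherwise some $j\in X_t$ was active in each of the first $\ell+1$ rounds of a phase, all before round $t$. If $\ell\ge2$, then $j$ is active three times by round $3t_0$. If $\ell=1$, the same is true on counting round $t\le s+2\lambda$. Both cases contradict (S1).

Suppose first that $\ell<\ell_0$, so that $t\le t_1$. By (9), plasticity adds at least $0.95(g-1)kp$ to the input of each member of $C_{t-\lambda}$. By (9) and (S2), it adds at most $(g-1)d_i(X'_t)\le0.65(g-1)kp$ to the input of any other neuron $i$. The gap is at least $0.3\beta kp$, so $C_t=C_{t-\lambda}$.

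Suppose instead that $\ell\ge\ell_0$. By (S3), every neuron outside $C_{t-\lambda}$ has input at most $3k\sqrt g$. Each member of $C_{t-\lambda}$ has input at least $0.95gkp$. Since $\sqrt g\ge n^2$ and $p\ge1/n$, again $C_t=C_{t-\lambda}$. This proves (a).

*The test.* Extend the auxiliary caps by $\hat C_t=\hat C_{t-\lambda}$ for $t\ge\tau$. Let $\hat{\mathcal R}$ be the response obtained by training the sensory weights on the pairs $(X_t,\hat C_t)$ for $t\le T$. WHP, $\hat{\mathcal R}$ is the true response and $\hat C_T=C_T$. Let $F$ be the event that $\hat C_1,\dots,\hat C_{\tau-1}$ are pairwise disjoint. We now condition only on $(s,\tau)$.

If $\tau\le T$, put $r=(T-s)\bmod\lambda$, so that $\hat C_T=\hat C_{s+r}$. The phases starting at $s+1,\dots,s+r$ have equally many rounds up to $T$. Permute these phases, moving each one's stimuli along with the noise vector $\xi$ and the tie-breaking order of its first round.

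This operation preserves the conditional law, the event $F$ and the trained sensory weights. It permutes $\hat C_{s+1},\dots,\hat C_{s+r}$. Hence, for $r\ge1$,
$$\mathbb E\big[\,|\hat{\mathcal R}\cap\hat C_T|\,\mathbf 1_F\ \big|\ s,\tau\big]\le k/r .$$
If $\tau>T$, permuting the rounds $2,\dots,T$ gives the same bound with $r=T-1$.

It remains to show that $r\to\infty$ in probability. Fix $j$ and $\Lambda>1$. Each $\lambda\ge\sqrt M/\Lambda$ admits at most $\Lambda^2+1$ values $s\le\Lambda\sqrt M$ with $s\equiv T-j\pmod\lambda$. By (8),
$$\Pr(\tau\le T,\ r=j)\le\Pr\big(\lambda<\sqrt M/\Lambda\big)+\Pr\big(\tau>\Lambda\sqrt M\big)+\frac{\Lambda(\Lambda^2+1)}{\sqrt M}.$$
This tends to 0 on letting $n\to\infty$ and then $\Lambda\to\infty$. Markov's inequality now gives (c). ∎

### Proof of Theorem 5

Take $a,m,h,\sigma_K$ from the proof of Theorem 2, and let $c\le a/30$ be small in terms of $\epsilon$. Write $\mu_j=k/n+\Delta v_j$. The hypothesis says $\Delta^2\le c\theta\sqrt{kK}$. Since $k^2/n\le k^{1/3}=o(\theta k)$, the expected overlap of two samples is
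$$\nu=\sum_j\mu_j^2\le2\Delta^2+2k^2/n\le3c\theta\sqrt{kK}\le h/10 .$$
Also $h\ge a\ln n/(\beta^2\theta p)\ge60\ln n$ and $K\ge\ln n/c^2$. By Chernoff bounds, WHP the training stimuli have sizes in $[K/2,2K]$ and pairwise overlaps at most $h$. Theorem 2 gives the first assertion.

For the test, we use the inequalities
$$\beta p\nu\le3c\sigma_K,\qquad \nu\le3c^2K,\qquad\ln n\le c\sigma_K,\qquad K\le2k+c^2n .$$
The last follows from $K\le k+\Delta\sqrt n\le k+c\sqrt{Kn}$.

Let $X$ be the test stimulus. Let $F_i=\sum_{j\in X}A_{ji}w_{ji}$ be the input to $i$ before rescaling, and let $f_i$ be its mean given the graph and the training run.

*No neuron has a large mean.* Each neuron fired fewer than $m$ times, so
$$f_i\le\sum_j\mu_jA_{ji}+m2^m\beta\max_{t\le T}\sum_{j\in X_t}\mu_jA_{ji}.$$
For fixed $i$ and $t$, the two sums have independent $[0,1]$-valued terms. Their means are $Kp$ and $p\nu$, and their variances are at most $p\nu$. By (2), WHP $f_i\le Kp+O_m(c\sigma_K)$ for every $i$.

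*The test threshold is high.* Put $y=\sqrt\epsilon\,\sigma_K/4$. WHP $p|X|=Kp+o(\sigma_K)$. Given such an $X$, (4) shows that the independent events $d_i(X)\ge Kp+y$ each have probability at least $n^{-\epsilon/2}$. WHP at least $kT+k$ of them occur. So at least $k$ neurons that never fired have $F_i\ge Kp+y$.

By (2), WHP every neuron has $np(1\pm3\sqrt{\ln n/(np)})$ sensory synapses. Homeostasis divides $F_i$ by this number if $i$ never fired, and by at least this number otherwise. So every neuron $i$ in the response satisfies
$$F_i\ge(Kp+y)\Big(1-6\sqrt{\tfrac{\ln n}{np}}\Big)\ge Kp+y-12\sqrt{K/n}\;\sigma_K\ge f_i+y/2,$$
provided $c$ is small enough.

Finally, condition on a graph and training run satisfying the above bounds on the firing counts and on the $f_i$. This fixes $A^*$. The variance of $F_i$ is at most $2^mf_i=O_m(Kp)$. Chebyshev's inequality gives $\Pr(F_i\ge f_i+y/2)=O_\epsilon(1/\ln n)$. Summing over $i\in A^*$ and applying Markov's inequality, WHP only $o(k)$ members of $A^*$ are in the response. ∎
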